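# Multi-Product Newsvendor Problem with Hierarchical Demand Substitution: Approximation Schemes, Nearly Tight Running Times, and a Dichotomy

Claude

*Autonomous unpublished manuscript*

We consider a newsvendor whose unmet demand for each product passes, once and in fixed proportions, to the other products. The problem is nonconcave and strongly NP-hard. We give approximation schemes that allow arbitrary dependence among the demands, provided that they have finite second moments and satisfy a profitability condition with parameter $\gamma$. Suppose that a hierarchy of the products is given, and that substitution between each cluster and the remaining products has rank at most $r$. Proportional, adjacent and two-level nested logit substitution all have $r\le2$. Then $O((\gamma\epsilon)^{-2})$ demand samples and time $2^{\tilde O(r/(\gamma\epsilon)^2)}\mathrm{poly}$ suffice to earn a $1-\epsilon$ fraction of the optimal profit in expectation. Under the randomized Exponential Time Hypothesis, this exponent is optimal in all three parameters up to logarithmic factors. We then replace bounded rank by any matrix family closed under selection, repetition and scaling of rows and columns, and under limits. If the family omits some identity matrix, a randomized polynomial-time approximation scheme exists for every fixed $\gamma$. Otherwise, the problem is NP-hard to approximate within a constant factor, even with known demand.

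*Key words:* Newsvendor Problem, Demand Substitution, Approximation Scheme, Sample Average Approximation, Rank-width, Dichotomy

---

## 1. Introduction

A retailer who runs out of one item often sells another in its place. Order quantities within a category must therefore be chosen jointly. The substitution rates usually come from a structured model. Customers may switch in proportion to market shares, move to a neighboring size, or favor items of the same brand.

Three features make the ordering decision difficult. First, the profit is not concave, and with known demand the problem already contains maximum cut. Second, demands are correlated, so that the spillover from a group of products is a vector with one entry per scenario. Third, the sales of a product depend nonlinearly on the orders of all the products that it can replace. This paper asks which substitution structures allow near-optimal orders to be computed in spite of these features, and how much time is needed.

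### 1.1. Relevant Literature

The two-product model was analyzed by Parlar and Goyal (1984), and the general model by Netessine and Rudi (2003). Structured substitution matrices were used by Smith and Agrawal (2000) and Kök and Fisher (2007). Our starting point is Zhang, Xie and Sarin (2021). They identified the known-demand case with a directed cut problem and proved strong NP-hardness. For random demand, they developed integer programs, a Lagrangian bound, and a double greedy algorithm with a stated ratio of $1/3$. They closed by asking for exact and efficient methods for large stochastic instances. General methods for nonnegative continuous submodular functions reach $1/2$ (Niazadeh et al. 2020). To our knowledge, no approximation scheme was known for the stochastic problem with an unbounded number of products, even under proportional substitution.

A separate literature lets customers arrive one at a time; see Goyal et al. (2016), Aouad and Segev (2023), and Feldman et al. (2026). Its model differs from ours, in which the demand vector has an arbitrary joint distribution.

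The closest algorithmic work concerns cuts. Approximation schemes are known for dense graphs (Frieze and Kannan 1999), low threshold rank (Oveis Gharan and Trevisan 2013), bounded clique-width (Lampis 2014), and pliable structures (Romero et al. 2019). DeHaan and Lee (2026) obtained time $n^{O(r/\epsilon^2)}$ for Boolean binary constraints on graphs of rank-width $r$. These results concern constraints of bounded arity, whereas each term of our objective can involve every product and every scenario.

Standard bounds for sample average approximation grow with the number of decision variables (Shapiro et al. 2009). Xie et al. (2024) removed such a dependence for multi-period base-stock policies. Section 3 is in the same spirit. Other borrowed techniques are credited where they are used.

### 1.2. Summary of Main Contributions

The multiplicative guarantees below require Assumption 1, whose parameter is $\gamma$. Their additive versions require only finite second moments.

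- (i) For every substitution matrix, $O((\gamma\epsilon)^{-2})$ scenarios suffice for an expected relative loss of $\epsilon$, regardless of the number of products (Theorem 1).
- (ii) Given a hierarchy of width $r$, we obtain expected profit at least $1-\epsilon$ times the optimum in time $2^{\tilde O(r/(\gamma\epsilon)^2)}\mathrm{poly}$ (Theorem 2).
- (iii) Under the randomized Exponential Time Hypothesis (ETH), this exponent is optimal up to logarithmic factors. Unless P = NP, Assumption 1 cannot simply be dropped, even at rank one (Theorem 3).
- (iv) For given hierarchies whose cuts lie in a family with the closure properties of Definition 2, we determine when an approximation scheme exists for fixed $\gamma\le1/2$. Unless NP $\subseteq$ BPP, it exists exactly when the family omits an identity matrix (Theorem 4).

Section 2 introduces the model, and Section 3 reduces the number of scenarios. Section 4 treats bounded width, Section 5 establishes the dichotomy, and Section 6 concludes. The longer proofs are in the Online Supplement that follows the references.

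*Notation:* We write $[n]=\{1,\dots,n\}$, $t_+=\max\{t,0\}$ and $A^c=[n]\setminus A$. The submatrix of $\alpha$ with rows $A$ and columns $B$ is $\alpha[A,B]$. The symbol $\tilde O$ hides logarithmic factors. The symbol $\mathrm{poly}$ denotes a polynomial of absolute degree in the encoding length of the data and the samples, which are rational.

## 2. Model Formulation

There are $n\ge2$ products. Product $i$ has price $p_i$, cost $c_i$ and salvage value $s_i$, with $p_i>c_i\ge s_i$. Put $\bar P_i=p_i-c_i$, $\bar S_i=p_i-s_i$ and $h_i=c_i-s_i$. A unit of unmet primary demand for $j$ creates $\alpha_{ji}\ge0$ units of demand for $i$, and $\alpha_{ii}=0$. Under orders $\mathbf Q$, the effective demand is

$$Z_i(\mathbf Q)=\tilde D_i+\sum_{j\in[n]}\alpha_{ji}(\tilde D_j-Q_j)_+ .$$

The problem, called MPNP-CDS by Zhang et al. (2021), is

$$v^*=\sup_{\mathbf Q\in\mathbb R^n_+}\Big\{\Pi(\mathbf Q):=\sum_{i\in[n]}\big(\bar S_i\,\mathbb E\min\{Q_i,Z_i(\mathbf Q)\}-h_iQ_i\big)\Big\}.\tag{1}$$

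Throughout, demand is nonnegative and $\mu_i:=(\mathbb E\tilde D_i^2)^{1/2}$ is finite. Our algorithms access the distribution only through independent samples. Additive errors are measured against the revenue scale

$$W=\sum_{i\in[n]}\bar S_i\Big(\mu_i+\sum_{j\in[n]}\alpha_{ji}\mu_j\Big).$$

Let $\rho=\min_i\bar P_i/\bar S_i$ be the smallest critical ratio. For multiplicative guarantees, we require that each demand could be served profitably by an ordinary newsvendor with this ratio.

**Assumption 1** *There is a known $\gamma>0$ such that, for each $j\in[n]$, some $q_j\ge0$ satisfies*
$$\mathbb E\min\{q_j,\tilde D_j\}-(1-\rho)q_j\ge\gamma\mu_j .$$

This condition involves only the marginal distributions. If $(1-\underline\delta)D_j\le\tilde D_j\le(1+\bar\delta)D_j$, as in Assumption 3 of Zhang et al. (2021), it holds with $\gamma=\rho(1-\underline\delta)/(1+\bar\delta)$. It also permits unbounded demand. For exponential marginals, $q_j=\rho\,\mathbb E\tilde D_j$ gives $\gamma=\rho^2/3$.

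**Proposition 1** *Under Assumption 1, $v^*\ge\gamma W/4$.*

*Proof:* Let $\Gamma$ be a uniformly random subset of $[n]$. Order nothing of the products in $\Gamma$, and order $Q_i=q_i+\sum_{j\in\Gamma}\alpha_{ji}q_j$ for $i\notin\Gamma$. Such a product sells at least
$$\min\{q_i,\tilde D_i\}+\sum_{j\in\Gamma}\alpha_{ji}\min\{q_j,\tilde D_j\}.$$
Since $h_i\le(1-\rho)\bar S_i$, it earns at least $\gamma\bar S_i(\mu_i+\sum_{j\in\Gamma}\alpha_{ji}\mu_j)$. Averaging over $\Gamma$ gives the bound. $\square$

We describe the structure of $\alpha$ by a version of rank-width for real matrices.

**Definition 1 (Hierarchy and Width)** *A hierarchy is a rooted binary tree whose leaves are the products. Each node is identified with the set of products below it, called a cluster. The cuts of the hierarchy are the matrices $\alpha[A,A^c]$ and $\alpha[A^c,A]$ for all non-root clusters $A$. Its width is the largest rank of a cut.*

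**Proposition 2** *The following matrices, specified for $j\ne i$, have hierarchies with the stated widths.*

(i) *If $\alpha_{ji}=\sum_{t\in[r]}a_{jt}b_{ti}$, the width is at most $r$.*

(ii) *If $\alpha_{ji}=0$ whenever $|i-j|>r$, the width is at most $r$.*

(iii) *If $\alpha_{ji}=a_jb_ie^{-|x_i-x_j|}$ with $x_1\le\dots\le x_n$, or $\alpha_{ji}=a_jb_i\mathbf 1\{i>j\}$, the width is at most one.*

(iv) *Suppose that the products form a tree of nests, with each product in at most $r$ nests including $[n]$. If $\alpha_{ji}=a_{jC}b_i$, where $C$ is the smallest nest containing $i$ and $j$, the width is at most $r$.*

*Proof:* Any hierarchy works in (i). For (ii) and (iii), take the singletons and the prefixes $[t]$ as clusters. A prefix cut has at most $r$ nonzero rows in (ii), and is an outer product in (iii).

For (iv), refine the nests to a binary tree. Given a cluster $A$, the smallest nest containing one product in $A$ and one outside $A$ depends only on the latter, and takes at most $r$ values. Hence $\alpha[A,A^c]$ has rank at most $r$, and $\alpha[A^c,A]$ has rank at most one. $\square$

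Part (i) covers random, proportional and multinomial logit substitution with $r=1$, as well as mixtures of $r$ such customer segments. Part (ii) covers adjacent substitution. Part (iv) covers nested logit diversion rates, because removing $j$ multiplies the choice probability of $i$ by a factor that depends only on $j$ and $C$.

## 3. Scenario Reduction

Draw $N$ independent scenarios $\mathbf D^1,\dots,\mathbf D^N$, and let $\Pi_N$ be the profit under their empirical distribution. Define

$$T_i^k=D_i^k+\sum_j\alpha_{ji}D_j^k,\qquad W_N=\frac1N\sum_{k,i}\bar S_iT_i^k .$$

Then $T_i^k$ bounds the effective demand in scenario $k$, and $\mathbb EW_N\le W$.

**Theorem 1** *For every substitution matrix and every demand distribution with finite second moments,*
$$\mathbb E\sup_{\mathbf Q\ge0}\big(\Pi_N(\mathbf Q)-\Pi(\mathbf Q)\big)\le\frac{4W}{\sqrt N}.$$
*Consequently, if $\widehat{\mathbf Q}$ maximizes $\Pi_N$ up to an expected error of $\eta W_N$, then $\mathbb E\,\Pi(\widehat{\mathbf Q})\ge v^*-(\eta+4/\sqrt N)W$.*

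*Proof:* See the Online Supplement. $\square$

Under Assumption 1, $N=\lceil256/(\gamma\epsilon)^2\rceil$ scenarios therefore give an expected relative loss of at most $\epsilon$. In particular, the integer programs of Zhang et al. (2021) need only $O(n/(\gamma\epsilon)^2)$ binary variables at this accuracy.

## 4. Bounded Width: Approximation Scheme and Complexity

In this section, we solve the sampled problem by dynamic programming over the flows of demand into and out of each cluster. We then prove a nearly matching lower bound.

### 4.1. Discretization

For a vector $z$ indexed by product–scenario pairs, let $\|z\|=N^{-1}\sum_{i,k}\bar S_i|z_i^k|$. If product $i$ orders $q$ and receives the inflow $x\in\mathbb R^N$, we credit it with

$$\phi_i(q,x)=\frac{\bar S_i}N\sum_k\min\{q,\,T_i^k,\,(D_i^k+x^k)_+\}-h_iq .$$

This function is 1-Lipschitz in $x$ for the above norm. At the true inflow, it equals the sampled profit of product $i$.

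For an integer $M\ge1$, let $\mathcal G_i=\{lT_i^k/M: l=0,\dots,M,\ k\in[N]\}$. Rounding each $Q_i$ down to $\mathcal G_i$ lowers no effective demand and raises no cost. It lowers $\min\{Q_i,T_i^k\}$ by at most $T_i^k/M$. Thus

$$\max_{Q_i\in\mathcal G_i,\ i\in[n]}\Pi_N(\mathbf Q)\ge\max_{\mathbf Q\ge0}\Pi_N(\mathbf Q)-W_N/M.\tag{2}$$

We need two further tools. The first is a balancing argument, known for graphs from Courcelle and Kanté (2007).

**Lemma 1** *From any hierarchy, one can compute in polynomial time a hierarchy of height $H=O(\log n)$ and at most twice the width. For siblings $A,A'$ of the new hierarchy, $\alpha[A,A']$ is a submatrix of a cut of the original one.*

**Lemma 2** *Let rational vectors $g_l$ span a space of dimension at most $d$. Let $F=\sum_l\|g_l\|$ and $\delta\in(0,1)$. One can compute in polynomial time a basis of unit vectors in which every coordinate of $g_l$ has absolute value at most $2\|g_l\|$. This basis yields an explicit set of at most $(5d/\delta)^d$ points, called a $\delta$-grid, that comes within $\delta F$ of every vector $\sum_l\theta_lg_l$ with $\theta_l\in[0,1]$.*

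*Proof:* See the Online Supplement. $\square$

### 4.2. Approximation Scheme

For $A\subseteq[n]$, let $o_A(\mathbf Q)$ be the flow out of $A$. Its entries are $\sum_{j\in A}\alpha_{ji}(D_j^k-Q_j)_+$ for $i\notin A$ and $k\in[N]$. Put $F(A)=\|o_A(\mathbf 0)\|$.

This flow is a combination, with coefficients in $[0,1]$, of one vector for each pair $(j,k)$. The norms of these vectors sum to $F(A)$. Suppose that the original hierarchy has width at most $r$. If $A$ or $A^c$ is a cluster of the balanced hierarchy, Lemma 2 applies with $d=2rN$.

A *labeling* chooses $Q_i\in\mathcal G_i$ for every product. For every cluster $A$, it also chooses a grid point $y_A$ for the outflow $o_A$ and a grid point $x_A$ for the inflow $o_{A^c}$. Both flows are zero at the root. The labeling is *consistent* if

$$\begin{aligned}
\|y_{\{j\}}-o_{\{j\}}(\mathbf Q)\|&\le\delta F(\{j\}),&&\text{(3a)}\\
\|y_C-y_A|_{C^c}-y_{A'}|_{C^c}\|&\le\delta\big(F(C)+F(A)+F(A')\big),&&\text{(3b)}\\
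\|x_A-x_C|_A-y_{A'}|_A\|&\le\delta\big(F(A^c)+F(C^c)+F(A')\big)&&\text{(3c)}
\end{aligned}$$

for every product $j$ and every cluster $A$ with sibling $A'$ and parent $C$. Its *value* is $\sum_i\phi_i(Q_i,x_{\{i\}})$. As in Lampis (2014), a shallow tree lets us use a relative precision of order $1/\log n$.

---

**Algorithm 1** Approximation scheme for Model (1) with accuracy $\eta$

1. Draw $N=\lceil64/\eta^2\rceil$ scenarios.
2. Balance the hierarchy by Lemma 1.
3. Build the grids with $M=\lceil4/\eta\rceil$ and $\delta=\eta/(48H)$.
4. From the leaves upward, compute for every triple $(A,x_A,y_A)$ the largest value of a consistent labeling of the subtree at $A$.
5. Output the orders $\widehat{\mathbf Q}$ of a best consistent labeling.

---

**Theorem 2** *Suppose that a hierarchy of width at most $r$ is given, where $r\ge1$, and let $\eta,\epsilon\in(0,1)$.*

(i) *Algorithm 1 runs in time $2^{O(r\eta^{-2}\log(2r/\eta))}\mathrm{poly}$ and satisfies $\mathbb E\,\Pi(\widehat{\mathbf Q})\ge v^*-\eta W$.*

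(ii) *Under Assumption 1, the choice $\eta=\gamma\epsilon/4$ gives $\mathbb E\,\Pi(\widehat{\mathbf Q})\ge(1-\epsilon)v^*$ in time $2^{O(\Lambda\log2\Lambda)}\mathrm{poly}$, where*
$$\Lambda=\frac r{\gamma^2\epsilon^2}.$$

*Proof:* See the Online Supplement. $\square$

The loss $v^*-\Pi(\widehat{\mathbf Q})$ is nonnegative. By Markov's inequality, running the algorithm with $\epsilon/3$ gives profit at least $(1-\epsilon)v^*$ with probability at least $2/3$.

**Remark 1** For fixed $r$, the hierarchy need not be supplied. The function $\operatorname{rank}\alpha[A,A^c]+\operatorname{rank}\alpha[A^c,A]$ is integer-valued, symmetric and submodular. For such functions and fixed $k$, Oum and Seymour (2007) find a branch-decomposition of width at most $k$ in polynomial time, if one exists. Taking $k=2r$ gives a hierarchy of width at most $2r$.

The additive guarantee extends to fixed costs and to a limit on shelf space or assortment size.

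**Corollary 1** *Replace $h_iQ_i$ by $h_i(Q_i)$, and impose $\sum_ia_i(Q_i)\le B$ with $B\ge0$. If the functions $h_i$ and $a_i$ are nondecreasing, vanish at zero and can be evaluated in polynomial time, then the guarantee and running time of Theorem 2(i) remain attainable.*

*Proof:* See the Online Supplement. $\square$

### 4.3. Complexity Lower Bound

The randomized ETH, together with the sparsification lemma (Impagliazzo et al. 2001), implies that no bounded-error algorithm decides 3-SAT with $\nu$ clauses in time $2^{o(\nu)}$.

**Theorem 3** *There are absolute constants $\gamma_0,\epsilon_0,b>0$ with the following property. Let $r\ge1$, $0<\gamma\le\gamma_0$, $0<\epsilon\le\epsilon_0$ and $\Lambda=r/(\gamma\epsilon)^2$. Any 3-CNF formula with at most $\Lambda/\log^b\Lambda$ clauses can be transformed, in time polynomial in $\Lambda$, into an instance of (1) and a number $U>0$ such that:*

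(i) *the scenarios are listed explicitly, Assumption 1 holds with $\gamma$, and $\alpha$ has rank at most $r$ and row sums at most one;*

(ii) *$v^*=U$ if the formula is satisfiable, and $v^*<(1-\epsilon)U$ otherwise.*

*Hence, under the randomized ETH, no algorithm attains $(1-\epsilon)v^*$ with probability $2/3$ in time $2^{o(\Lambda/\log^b\Lambda)}\mathrm{poly}$. This remains true when any two of $r,\gamma,\epsilon$ are fixed within these ranges.*

*Proof:* See the Online Supplement. $\square$

Two consequences hold already for $r=1$. Fixing $\gamma=\gamma_0$ excludes a fully polynomial approximation scheme unless P = NP. Fixing $\epsilon=\epsilon_0$ shows that, without a lower bound on $\gamma$, approximation within $1-\epsilon_0$ is NP-hard.

## 5. General Substitution Patterns: A Dichotomy

Rank is sensitive to perturbations of individual entries. We now allow the cuts to come from a much more general family.

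**Definition 2 (Substitution Family)** *A substitution family is a set $\mathcal K$ of nonnegative matrices, of arbitrary sizes, that is closed under:*

- *deleting, repeating and reordering rows or columns;*
- *multiplying a row or column by a nonnegative number;*
- *entrywise limits.*

*MPNP-CDS($\mathcal K$) is Model (1), supplied with a hierarchy whose cuts all belong to $\mathcal K$.*

The first operation corresponds to removing products or adding similar ones. The second changes the willingness of customers to switch, or the attractiveness of a substitute. A $t\times t$ identity matrix represents $t$ streams of customers that cross a cut without mixing. The next result shows that this is the only obstruction to compressing the flow across a cut.

**Proposition 3** *Suppose that $\mathcal K$ omits some identity matrix. Then there is a constant $\chi\ge1$, depending only on $\mathcal K$, with the following property. Given $\tau\in(0,1)$ and a rational $B\in\mathcal K$ with entry sum $b$, one can compute in polynomial time a matrix $B'$ of rank at most $4\chi/\tau^2$ such that*
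$$\sum_{j,i}|B'_{ji}|\le2\sqrt\chi\,b,\qquad\|\theta^\top(B-B')\|_1\le\tau b\quad\text{whenever all }\theta_j\in[0,1].$$

*Proof:* See the Online Supplement. $\square$

Compressing every block between siblings leaves a width of order $\log n$, for which Algorithm 1 is not polynomial. We instead choose targets for the flows at random, from the root downward, with probabilities given by a linear program. This form of rounding is familiar from Gupta et al. (2013). Since our profit is nonlinear, meeting the targets in expectation is not enough. We therefore divide each flow into a constant number of parts, and constrain these so that their errors are uncorrelated.

**Theorem 4** *Let $\mathcal K$ be a substitution family.*

(i) *If $\mathcal K$ omits some identity matrix, then for each fixed $\eta\in(0,1)$ a randomized polynomial-time algorithm for MPNP-CDS($\mathcal K$) achieves $\mathbb E\,\Pi(\widehat{\mathbf Q})\ge v^*-\eta W$. Under Assumption 1 with fixed $\gamma$, this gives a randomized polynomial-time approximation scheme.*

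(ii) *If $\mathcal K$ contains every identity matrix, then MPNP-CDS($\mathcal K$) is NP-hard to approximate within some absolute constant smaller than one. This holds even with known demand and $\gamma=1/2$.*

*Proof:* See the Online Supplement. $\square$

Thus, for fixed $\gamma\le1/2$ and unless NP $\subseteq$ BPP, MPNP-CDS($\mathcal K$) has a randomized approximation scheme exactly when its known-demand case has one. The theorem also shows that tractability survives large errors in the substitution model.

**Corollary 2** *Fix $r$, $K$ and $\gamma$. Suppose that $\alpha$ arises from a matrix of width at most $r$, on a given hierarchy, by multiplying each entry by an arbitrary factor in $[1,K]$. Under Assumption 1, Model (1) has a randomized polynomial-time approximation scheme.*

*Proof:* Consider the entrywise products of a nonnegative matrix of rank at most $r$ and a matrix with entries in $[1,K]$. They form a substitution family, since closure under limits follows from compactness of $[1,K]$. This family omits the identity matrix of order $r+1$. $\square$

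## 6. Concluding Remarks

Under a profitability condition, the common structured models of substitution admit near-optimal orders in polynomial time, however the demands are correlated. For bounded width, the exponent of the running time is determined up to logarithmic factors under the randomized ETH. For hierarchies with cuts from a substitution family, identity matrices mark the boundary of approximability.

These are worst-case results. The constants in the algorithms are large, and we report no computational experiments. Theorem 4 classifies families of cuts and takes the hierarchy as input; it does not classify every class of substitution matrices. The instances of Theorem 3 have dependent demands. We leave open whether independent demands permit a fully polynomial scheme at bounded width.

---

# Online Supplement

## A. Proofs

### A.1 Proof of Theorem 1

For $\mathcal A\subseteq\mathbb R^N$, let $\mathcal R(\mathcal A)=\mathbb E_\sigma\sup_{a\in\mathcal A}\sum_k\sigma_ka_k$, where the $\sigma_k$ are independent uniform signs. We use two observations.

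(1) For $t\in\mathbb R_+^N$, each of the sets
$$\{(\min\{q,t_k\})_k:q\ge0\}\quad\text{and}\quad\{((t_k-q)_+)_k:q\ge0\}$$
has $\mathcal R\le\|t\|_2$. Indeed, every member has the form $(\theta_kt_k)_k$, with $\theta_k\in[0,1]$ monotone in $t_k$. After a sorting that does not depend on $q$, it is a convex combination of prefixes of $t$, including the empty prefix. The supremum is therefore at most the largest partial sum of the $\sigma_kt_k$. By Lévy's reflection inequality, its expectation is at most $\mathbb E|\sum_k\sigma_kt_k|\le\|t\|_2$.

(2) Applying a 1-Lipschitz function to each coordinate does not increase $\mathcal R$ (Shalev-Shwartz and Ben-David 2014, Lemma 26.9). Since $\min\{a,b\}=\frac12(a+b-|a-b|)$, the set of coordinatewise minima of members of $\mathcal A$ and $\mathcal B$ has $\mathcal R\le\mathcal R(\mathcal A)+\mathcal R(\mathcal B)$.

The sales of product $i$ in scenario $k$ are the minimum of $\min\{Q_i,T_i^k\}$ and $D_i^k+\sum_j\alpha_{ji}(D_j^k-Q_j)_+$. Write $D_j=(D_j^k)_k$ and $T_i=(T_i^k)_k$. Translation does not change $\mathcal R$, so the set $\mathcal A_i$ of sales vectors satisfies

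$$\mathcal R(\mathcal A_i)\le\|T_i\|_2+\sum_j\alpha_{ji}\|D_j\|_2\le2\Big(\|D_i\|_2+\sum_j\alpha_{ji}\|D_j\|_2\Big).$$

Moreover, $\mathbb E\|D_j\|_2\le\sqrt N\mu_j$. Costs cancel in $\Pi_N-\Pi$, and symmetrization gives

$$\mathbb E\sup_{\mathbf Q}(\Pi_N-\Pi)\le\frac2N\sum_i\bar S_i\,\mathbb E\mathcal R(\mathcal A_i)\le\frac{4W}{\sqrt N}.$$

The second statement follows from $\mathbb E\max\Pi_N\ge v^*$ and $\mathbb EW_N\le W$. $\square$

### A.2 Proofs of Lemmas 1 and 2

*Lemma 1.* We recursively split sets of the form $X\setminus Y$, where $X$ is an original cluster and $Y$ is empty or an original cluster inside $X$. Suppose that such a set has $m\ge2$ products.

Take a chain $X=X_0\supset\dots\supset X_l=Y$ as follows. If $Y\ne\emptyset$, use the tree path. If $Y=\emptyset$, always descend to a larger child, and append $\emptyset$ after the leaf. The sets $B_t=X_{t-1}\setminus X_t$ are original clusters that partition $X\setminus Y$. When $Y=\emptyset$, each has at most $m/2$ products.

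Choose $t$ so that $X\setminus X_{t-1}$ and $X_t\setminus Y$ each have at most $m/2$ products. Split first by $X_{t-1}$ and then by $X_t$, skipping trivial splits. This produces those two sets and $B_t$. The next round treats $B_t$ with $Y=\emptyset$, so sizes halve within every four levels. Hence $H=O(\log n)$.

Every split is made by an original cluster, which proves the statement about siblings. Finally, the complement of $X\setminus Y$ is $X^c\cup Y$. Each new cut therefore consists of at most two submatrices of original cuts. $\square$

*Lemma 2.* From any finite set of rational vectors, one can select in polynomial time a basis of their span in which every vector of the set has coordinates in $[-2,2]$. This is the barycentric spanner of Awerbuch and Kleinberg (2008). Apply it to the vectors $g_l/\|g_l\|$ with $g_l\ne0$. Every $\sum_l\theta_lg_l$ then has coordinates in $[-2F,2F]$. Rounding them toward zero to multiples of $\delta F/d$ gives the grid. If $F=0$, the grid is $\{0\}$. $\square$

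### A.3 Proofs of Theorem 2 and Corollary 1

*Theorem 2.* We first compare the value of a labeling with its profit.

**Claim 1** *The value of a consistent labeling with orders $\mathbf Q$ is within $6\delta HW_N$ of $\Pi_N(\mathbf Q)$.*

*Proof:* Let $e_C$ be the vector inside the norm in (3a) or (3b), and let $f_A$ be the one in (3c). For a vector $z$, write $z(i)=(z_i^k)_k$. Induction up the tree shows that, for $i\notin C$,
$$y_C(i)-o_C(\mathbf Q)(i)=\sum_{B\subseteq C}e_B(i),$$
where $B$ ranges over clusters. Induction down the tree gives
$$x_{\{i\}}=\sum_{A\ni i}\big(f_A(i)+y_{A'}(i)\big),$$
where $A$ ranges over non-root clusters. The siblings $A'$ in this sum partition $[n]\setminus\{i\}$. Thus $x_{\{i\}}$ differs from the true inflow by
$$\sum_{A\ni i}f_A(i)+\sum_{B\not\ni i}e_B(i).$$

Since each $\phi_i$ is 1-Lipschitz, the total error is at most $\sum_A(\|e_A\|+\|f_A\|)$. By (3), this is at most $3\delta\sum_A(F(A)+F(A^c))$. Each product lies in at most $H$ non-root clusters, so both $\sum_AF(A)$ and $\sum_AF(A^c)$ are at most $HW_N$. $\diamond$

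For any orders on the grids $\mathcal G_i$, rounding the true flows to their $\delta$-grids gives a consistent labeling, by the triangle inequality. By Claim 1 and (2), the algorithm loses at most $(12\delta H+1/M)W_N\le\eta W_N/2$ on the sample. Theorem 1 now gives the guarantee in (i).

Each condition in (3) involves only a leaf, or a cluster and its children. The recursion therefore examines at most $(5d/\delta)^{6d}$ combinations per internal node, where $d=2rN$. We have $1/\delta=48H/\eta$ and
$$H^{6d}\le(6d)!\,e^H\le(6d)^{6d}n^{O(1)}.$$
The running time is thus $(2rN/\eta)^{O(rN)}\mathrm{poly}$, as claimed. Part (ii) follows from Proposition 1. $\square$

*Corollary 1.* The proof of Theorem 1 is unaffected by deterministic costs or by restricting the feasible set. Rounding down preserves feasibility, so (2) also holds. If $W_N=0$, output zero. Otherwise, run the algorithm with $\eta/2$ and make the following changes.

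Discard quantities with $h_i(q)>W_N$. No optimal grid solution uses them, because its profit is nonnegative. Every leaf value now lies in $[-W_N,W_N]$. Round these values down to multiples of $\eta W_N/(2n)$, which loses at most $\eta W_N/2$ in total. Add the rounded total value to the state; it has $O(n^2/\eta)$ possibilities. For each state, store the least space used. At the root, select the best value whose space is at most $B$. $\square$

### A.4 Proof of Theorem 3

The reduction makes the effective demand of certain products constant exactly when a system of equations is satisfied. The passage from violated equations to a square-root deviation resembles the hardness proof for discrepancy of Charikar et al. (2011). All implicit constants below are absolute.

**Step 1: A system of equations.** We use the PCP theorem of Dinur (2007) and the degree reduction of Papadimitriou and Yannakakis (1991). Together they transform a formula with $\nu$ clauses, in polynomial time, into a 3-CNF formula of size $\nu\,\mathrm{polylog}\,\nu$ with bounded variable occurrences. Satisfiability is preserved. If the original formula is unsatisfiable, every assignment violates a constant fraction of the new clauses.

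Introduce a Boolean variable for each literal, with equations $x+\bar x=1$. Replace each clause $x\vee y\vee w$ by
$$\bar x+u_1+u_2=1,\qquad y+u_2+u_3=1,\qquad\bar w+u_3+u_4=1,$$
with four new Boolean variables. This standard gadget is solvable exactly when the clause is true. Each equation now says that a set $e$ of at most three variables sums to one. Since occurrences are bounded, we can color the equations with a constant number $J$ of colors so that equations of the same color are disjoint.

Let $\ell=\max\{1,\lfloor r/J\rfloor\}$, and let $\kappa$ be the largest power of two not exceeding $(24J\gamma)^{-2}$. Let $g=\lfloor c_0/\epsilon^2\rfloor$ for a small constant $c_0$ chosen in Step 5. Put $K=g\kappa$ and $m=\ell K=\Theta(\Lambda)$.

For suitable $\gamma_0,\epsilon_0,b$, we have $\kappa\ge2$ and $g\ge1$, and the system has size at most $m$. By taking disjoint copies, we may assume that it has at most $m$ variables and $m$ equations, and that in the unsatisfiable case every assignment violates $\Omega(m)$ equations.

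**Step 2: The instance.** Create one product for each variable, and $\ell$ *hub* products for each color. Every hub has $g$ groups of $\kappa$ slots. Place the equations of each color in distinct slots of the hubs of that color, leaving other slots empty.

For each color, partition all the variables among its hubs. The set $V_t$ of hub $t$ consists of the variables in its equations and at most $K$ others, so $|V_t|\le4K$. Set $\alpha_{jt}=1$ for $j\in V_t$, and set all other rates to zero. The rank is at most $J\ell$, and equals one if $\ell=1$. It is therefore at most $r$.

Put $\lambda=1-1/\kappa$. Demand is generated as follows.

- With probability $1/\kappa$, every variable has demand $1+\kappa$ and every hub has demand $6K$.
- With probability $\lambda$, a uniformly random color is *tested*. Each group of that color draws a uniform number in $[2\kappa]$, and the draws within a hub are 4-wise independent. If the number is that of an occupied slot, the group *selects* the equation in it. Variables in selected equations have demand $1+\kappa$, and the others have demand 1. A hub of the tested color has demand $K$, plus $\kappa$ for each of its groups that selects nothing. The other hubs have demand $6K$.

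The draws can be read from the values of a random polynomial of degree at most three over a field of characteristic two and size $O(g+\kappa)$. The same polynomial serves all hubs. Hence there are polynomially many scenarios.

Let $\mathbb E_T$ denote expectation given that a test occurs, and $\mathbb E_t$ expectation given that the color of hub $t$ is tested. The latter event has probability $\theta=\lambda/J$. For a variable $j$, put $a_j=\mathbb E_T\tilde D_j\in[1,3/2]$. Set

$$\bar S_j=1,\quad h_j=\frac1\kappa-\frac{\lambda a_j}{4(1+\kappa)},\qquad\bar S_t=\frac52,\quad h_t=\frac52\Big(1-\frac\theta2\Big).$$

Then $0<h_j\le1/2$ and $\rho\ge1/(4J)$. Each variable has demand at least one, and
$$\mu_j^2\le1+\frac{3(1+\kappa)^2}{2\kappa}\le4\kappa.$$
Each hub has demand in $[K,6K]$. The choices $q_j=1$ and $q_t=K$ verify Assumption 1 with parameter $1/(24J\sqrt\kappa)\ge\gamma$.

Measuring hub products in units $J$ times larger makes all row sums at most one, and changes neither profit nor $\gamma$. We keep the original units in the calculation.

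**Step 3: An upper bound on profit.** Bound the sales of an untested hub by $Q_t$. For a tested hub, use $\min\{Q_t,Z_t\}=\frac12(Q_t+Z_t-|Z_t-Q_t|)$. The terms linear in $Q_t$ cancel, and hub $t$ earns at most

$$\frac{5\theta}4\big(\mathbb E_tZ_t-\mathbb E_t|Z_t-Q_t|\big).\tag{4}$$

Equality holds if $Q_t\le6K$. Each variable feeds one hub of each color. Combining its own profit with its contribution to the terms $\mathbb E_tZ_t$ gives $\lambda a_j+\psi_j(Q_j)$, where

$$\psi_j(q)=\frac\lambda4\,\mathbb E_T(\tilde D_j-q)_++\frac1\kappa\min\{q,1+\kappa\}-h_jq .$$

This function is linear on $[0,1]$ and on $[1,1+\kappa]$, and decreases afterward. The choice of $h_j$ gives

$$\psi_j(0)=\psi_j(1+\kappa)=\frac{\lambda a_j}4,\qquad\psi_j(0)-\psi_j(1)=\frac\lambda4\Big(1-\frac{a_j}{1+\kappa}\Big)\ge\frac1{16}.$$

Define $z_j=\big((1+\kappa-Q_j)_+-(1-Q_j)_+\big)/\kappa\in[0,1]$. We obtain

$$\Pi(\mathbf Q)\le U-\frac1{16}\sum_j\min\{z_j,1-z_j\}-\frac{5\theta}4\sum_t\mathbb E_t|Z_t-Q_t|,\tag{5}$$

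where $U=\frac{5\theta}4\sum_t\mathbb E_t\tilde D_t+\frac{5\lambda}4\sum_ja_j\le5m$.

Write $z(e)=\sum_{j\in e}z_j$. When the color of hub $t$ is tested,

$$Z_t=2K+\sum_{j\in V_t}(1-Q_j)_++\kappa\sum_GY_G .\tag{6}$$

Here $G$ ranges over the groups of $t$. The variable $Y_G$ equals $z(e)-1$ if $G$ selects $e$, and zero if $G$ selects nothing.

**Step 4: The satisfiable case.** Order zero for true variables and $1+\kappa$ for false ones. Then $z$ is the satisfying assignment, and every $Y_G$ vanishes. The expression (6) is thus a constant not exceeding $6K$. Choose $Q_t$ equal to it. Equality holds in (4), and the profit is $U$. By (5), $v^*=U$.

**Step 5: The unsatisfiable case.** Fix any orders. Each $Y_G$ lies in $[-1,2]$ and is nonzero with probability at most $1/2$. Hence $\frac12\mathbb EY_G^2\le\operatorname{Var}Y_G\le2$. For hub $t$, let $X=\sum_G(Y_G-\mathbb EY_G)$ and $\sigma^2=\mathbb EX^2$. Then

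$$\frac1{4\kappa}\sum_{e\text{ in }t}(z(e)-1)^2\le\sigma^2\le2g .$$

By 4-wise independence, $\mathbb EX^4\le3\sigma^4+9\sigma^2\le15g\sigma^2$. Hölder's inequality gives $\sigma^6\le(\mathbb E|X|)^2\,\mathbb EX^4$, so $\mathbb E|X|\ge\sigma^2/(4\sqrt g)$. Therefore

$$\mathbb E_t|Z_t-Q_t|\ge\frac12\,\mathbb E_t|Z_t-\mathbb E_tZ_t|\ge\frac1{32\sqrt g}\sum_{e\text{ in }t}(z(e)-1)^2 .$$

Round $z$ to a nearest Boolean vector. This violates $\Omega(m)$ equations. Each violated equation either has $|z(e)-1|\ge1/2$, or contains a variable with $\min\{z_j,1-z_j\}\ge1/6$. A variable occurs in at most $J$ equations. Thus (5) gives
$$v^*\le U-\Omega(m/\sqrt g)\le\big(1-\Omega(1/\sqrt g)\big)U .$$
For sufficiently small $c_0$, this is less than $(1-\epsilon)U$.

Finally, profit can be evaluated exactly from the scenario list. A $(1-\epsilon)$-approximate solution therefore decides satisfiability. Any one of the three parameters can be used to make $\Lambda/\log^b\Lambda=\Theta(\nu)$, which proves the running-time bound. $\square$

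### A.5 Proof of Proposition 3

Ignore zero rows and columns of $B$. Let $R$ and $C$ be the diagonal matrices of its row and column sums, and put $P=R^{-1/2}BC^{-1/2}\in\mathcal K$. By the Cauchy–Schwarz inequality, $P$ has spectral norm at most one.

**Claim 2** *If the Frobenius norms of these matrices $P$ are unbounded, then $\mathcal K$ contains every identity matrix.*

*Proof:* Fix $t\ge2$, and take $P$ with $\xi=\|P\|_F^2\ge1$. Draw $t$ independent positions $(j_a,i_a)$, where position $(j,i)$ has probability $P_{ji}^2/\xi$. Define
$$L_{aa'}=P_{j_ai_{a'}}/P_{j_ai_a},\qquad a,a'\in[t].$$
The matrix $L$ belongs to $\mathcal K$ and has unit diagonal. For any directed cycle on $l\ge2$ distinct indices, the product of the entries of $L$ along it has expectation
$$\xi^{-l}\operatorname{tr}\big((P^\top P)^l\big)\le\xi^{1-l}\le\xi^{-l/2}.$$

Let $c_t$ be the number of such cycles, and put $\beta=\sqrt{c_t/\xi}$. Multiply each cycle product by $\xi^{l/2}$ and sum over cycles. The expectation is at most $c_t$. In some outcome, every cycle of length $l$ therefore has product at most $c_t\xi^{-l/2}\le\beta^l$.

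Fix that outcome. Give each arc $(a,a')$ with $a\ne a'$ the weight $L_{aa'}/\beta$. Let $u_a$ be the largest product of weights along a walk from $a$, including the empty walk. No cycle has product above one, so $1\le u_a<\infty$. Also $u_a\ge L_{aa'}u_{a'}/\beta$.

The matrix with entries $L_{aa'}u_{a'}/u_a$ thus belongs to $\mathcal K$, has unit diagonal, and has all other entries at most $\beta$. As $\xi\to\infty$, it converges to the identity of order $t$. $\diamond$

Consequently, $\|P\|_F^2\le\chi$ for a constant $\chi\ge1$. Let $P'$ retain the $\lfloor4\chi/\tau^2\rfloor$ largest singular values of $P$. Then $P-P'$ has spectral norm at most $\tau/2$. Put $B'=R^{1/2}P'C^{1/2}$. For any sign vector $w$,

$$\theta^\top(B-B')w\le\frac\tau2\|R^{1/2}\theta\|_2\|C^{1/2}w\|_2\le\frac{\tau b}2 .$$

The Cauchy–Schwarz inequality also gives $\sum_{j,i}|B'_{ji}|\le b\|P'\|_F\le\sqrt\chi\,b$. Both estimates have a factor of two to spare. A rational approximation to polynomially many bits therefore suffices, and storing it in factored form preserves the rank bound. $\square$

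### A.6 Proof of Theorem 4

*Part (i).* Take $N$ and $M$ as in Algorithm 1, and balance the hierarchy. By Lemma 1, $\alpha[A,A']\in\mathcal K$ for every non-root cluster $A$ with sibling $A'$. Put $\tau=\eta/16$ and $d=\lceil4\chi N/\tau^2\rceil$. Choose a rational $\delta\in(0,1)$ with $10d\sqrt{\chi\delta}\le\eta/16$. All these numbers are constants.

**Step 1: Compressing the flows.** For each $A$ and each scenario $k$, apply Proposition 3 to
$$B=\big(D_j^k\alpha_{ji}\bar S_i/N\big)_{j\in A,\,i\in A'}\in\mathcal K.$$
Let $g_{jk}^A$ have entries $NB'_{ji}/\bar S_i$ in scenario $k$ and zero in the other scenarios. Define
$$g_j^A(q)=\sum_k(1-q/D_j^k)_+\,g_{jk}^A,\qquad w_j^A=\sum_k\|g_{jk}^A\|,\qquad F_A=\sum_{j\in A}w_j^A,$$
omitting terms with $D_j^k=0$. For fixed $A$, these vectors span at most $d$ dimensions.

Every ordered pair of distinct products occurs in exactly one sibling block. It follows that $\sum_AF_A\le2\sqrt\chi\,W_N$. It also follows that, for every $\mathbf Q$, the vectors $\sum_{j\in A}g_j^A(Q_j)$ approximate the true flows from $A$ to $A'$ with total error at most $\tau W_N$.

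**Step 2: Dividing a cluster into parts.** Fix $A$, and visit its subtree from the leaves upward. Whenever the unassigned products of a cluster have total $w^A$-weight above $\delta F_A$, make them a *part*, and call that cluster its *top*. Any products left at the end form a part with top $A$.

There are at most $1/\delta+1$ parts, and their tops are distinct. A part whose top is not a leaf has weight at most $2\delta F_A$. If the top of $R$ lies strictly inside the top of $R'$, then $R'$ is disjoint from the top of $R$.

**Step 3: The linear program.** For each $A$, take the $\delta^2$-grid of Lemma 2 for the vectors $g_{jk}^A$. A *plan* at the parent of $A$ and $A'$ assigns a target $y_R$ in this grid to each part $R$ of $A$, and does the same for $A'$. A *history* of a cluster lists the plans at its proper ancestors. The number of plans is constant and $H=O(\log n)$, so there are polynomially many histories.

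A history $\omega$ of leaf $i$ determines the planned inflow
$$x_i(\omega)=\sum_{A:\,i\in A'}\ \sum_{R\text{ part of }A}y_R(i).$$

Introduce nonnegative variables $z_C(\omega)$ for clusters and their histories, and $z_i(\omega,q)$ for leaves and $q\in\mathcal G_i$. Require

$$z_{[n]}(\emptyset)=1,\quad z_A(\omega,\pi)=z_{A'}(\omega,\pi),\quad\sum_\pi z_A(\omega,\pi)=z_C(\omega),\quad\sum_qz_i(\omega,q)=z_{\{i\}}(\omega),$$

where $A,A'$ are the children of $C$ and $\pi$ ranges over plans at $C$. These variables describe a random process. Each cluster draws its plan given its history, its children then proceed independently, and each leaf draws its order. The variables are the probabilities of the corresponding events.

For every $A$ and every part $R$ of $A$, add one of the following constraints.

- If the top of $R$ is a leaf $j$, set $z_j(\omega,q)=0$ unless $\|g_j^A(q)-y_R\|\le\delta^2F_A$.
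- Otherwise, let $C$ be the top of $R$. For every history $\omega$ of $C$, require
$$\Big\|\sum_{j\in R}\ \sum_{\omega'\text{ extending }\omega}\ \sum_qz_j(\omega',q)\,g_j^A(q)-z_C(\omega)\,y_R\Big\|\le z_C(\omega)\,\delta^2F_A .$$

In both cases, $\omega$ specifies $y_R$. The norm is polyhedral, so maximizing $\sum_{i,\omega,q}z_i(\omega,q)\,\phi_i(q,x_i(\omega))$ is a linear program of polynomial size. The algorithm solves it and runs the process.

**Step 4: The error.**

**Claim 3** *For every feasible solution, the objective is within $\eta W_N/8$ of $\mathbb E\,\Pi_N(\mathbf Q)$, where $\mathbf Q$ is generated by the process.*

*Proof:* Fix $A$. For each part $R$ whose top is not a leaf, let $\Delta_R$ be $\sum_{j\in R}g_j^A(Q_j)$ minus its conditional expectation given the history of the top.

Take two such parts, named so that the top of $R'$ is not inside the top of $R$. Condition on all draws at clusters not contained in the top of $R$. By Step 2, this determines $\Delta_{R'}$. The vector $\Delta_R$ still has mean zero, because the process below its top depends on those draws only through the history. Hence the coordinates of distinct $\Delta_R$ are uncorrelated.

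Let $w(R)$ be the weight of $R$. In the basis of Lemma 2, each coordinate of $\sum_{j\in R}g_j^A(Q_j)$ has absolute value at most $2w(R)$. Each coordinate of $\sum_R\Delta_R$ thus has variance at most
$$4\sum_Rw(R)^2\le8\delta F_A^2 .$$
There are at most $d$ basis vectors, each of norm one, so $\mathbb E\|\sum_R\Delta_R\|\le3d\sqrt\delta F_A$.

The tolerances in Step 3 add at most $(1/\delta+1)\delta^2F_A\le2\delta F_A$. Summing over all parts of $A$, we get
$$\mathbb E\Big\|\sum_{j\in A}g_j^A(Q_j)-\sum_Ry_R\Big\|\le5d\sqrt\delta\,F_A .$$
Now sum over $A$ and add the error of Step 1. The planned and true inflows differ in expected norm by at most $(10d\sqrt{\chi\delta}+\tau)W_N\le\eta W_N/8$. The claim follows because each $\phi_i$ is 1-Lipschitz. $\diamond$

The best orders on the grids $\mathcal G_i$, together with their nearest targets, form a deterministic feasible solution. Applying Claim 3 to it and to an optimal solution shows that the algorithm loses at most $\eta W_N/4$ against these orders in expectation. Inequality (2) and Theorem 1 then give $\mathbb E\,\Pi(\widehat{\mathbf Q})\ge v^*-\eta W$. Proposition 1 gives the multiplicative statement.

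*Part (ii).* It is NP-hard to approximate the value of a maximum directed cut within some constant smaller than one (Håstad 2001). Take a digraph with $m$ arcs and maximum directed cut $c^*\ge m/4$. Replace each arc $e=(u,v)$ by a path $u\to e_1\to e_2\to v$.

A directed cut contains at most two arcs of this path. It can contain two exactly when $u$ is on the source side and $v$ is on the other side, and it can always contain the middle arc. The new digraph therefore has maximum directed cut $m+c^*$.

Give its vertices the following pairs of in-labels and out-labels:
$$v:(v^-,v^+),\qquad e_1:(u^+,e),\qquad e_2:(e,v^-).$$
There is an arc from $j$ to $i$ exactly when the out-label of $j$ equals the in-label of $i$. The adjacency matrix $G$ thus arises from an identity matrix by selecting rows and columns with repetition. All its submatrices belong to $\mathcal K$.

Let the $n$ vertices be products, with any hierarchy. Set $\alpha=n^2G$, $D_i=\bar P_i=1$ and $\bar S_i=2$. Assumption 1 holds with $\gamma=1/2$. For known demand, Theorem 1(ii) of Zhang et al. (2021) states that
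$$v^*=\max_{\Gamma\subseteq[n]}\sum_{i\notin\Gamma}\bar P_i\Big(D_i+\sum_{j\in\Gamma}\alpha_{ji}D_j\Big).$$
Hence $m+c^*\le v^*/n^2\le m+c^*+1/n$. Since $m+c^*\le5c^*$, approximating $v^*$ within $1-\epsilon$ determines $c^*$ to relative error $5\epsilon+o(1)$. This is NP-hard for a sufficiently small absolute constant $\epsilon$. $\square$
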